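\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[subsection]{Example}
\newtheorem{open}[subsection]{Open}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\D}[1]{\mathbb{#1}}

\begin{document}

\title[Optimal quantizers determine distributions on the integers]{Optimal quantizers determine finite-variance distributions supported on all natural numbers or all integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the reverse problem of optimal quantization: to what extent do the optimal sets of $n$-means identify a probability distribution? Let $P$ have finite variance, and let its support be the set of all natural numbers or the set of all integers. Choose one optimal set of $n$-means for $P$ for every $n$. We prove that no other distribution on the real line with finite variance has all of these sets as optimal sets. Nothing else is assumed about the weights of $P$, and neither the quantization errors nor the probabilities of the Voronoi regions are needed. The proof rests on a maximum principle for the centroid equations and a coupling argument. We also give a stability statement. Examples show that the conclusion can fail if a single value of $n$ is omitted, or if the sets satisfy only the centroid and nearest neighbor conditions.
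\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by finitely many representative points while losing as little as possible. The problem comes from source coding, and in statistics it is the problem of $k$-means clustering; see \cite{GG, GL, GN}. Most of the theory starts from a distribution and looks for the best representatives. Here we start from the representatives and ask for the distribution.

Let $P$ be a Borel probability measure on $\D R$ with finite variance. The \emph{distortion error} of a nonempty finite set $\ga\subset\D R$ is
\[V(P;\ga):=\int\min_{a\in\ga}(x-a)^2\,dP(x).\]
Its infimum over the sets with at most $n$ elements is the \emph{$n$th quantization error} $V_n=V_n(P)$, and a set attaining the infimum is an \emph{optimal set of $n$-means}. The \emph{Voronoi region} of $a\in\ga$ consists of the points that are at least as close to $a$ as to any other element of $\ga$. We use the following standard facts (see \cite[Sections 4 and 6]{GL}).

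\begin{prop}\label{prop0}
Optimal sets of $n$-means exist, and $V_n\to0$ as $n\to\infty$. If the support of $P$ is infinite, then every optimal set of $n$-means has exactly $n$ elements. In that case each Voronoi region has positive probability, its boundary has probability zero, and its generating point is the conditional mean of $P$ on the region.
\end{prop}

Optimal sets of particular distributions on $\D N=\set{1,2,\dots}$ were computed by Cabasag, Huq, Mendoza and Roychowdhury \cite{CHMR}; see also \cite{GMRSV}. The paper \cite{CHMR} also raised the reverse problem of obtaining a discrete distribution from its optimal sets. It treated geometric weights and sets consisting of $1,\dots,n-1$ and the conditional mean of $\set{n,n+1,\dots}$, and it proposed wider classes of distributions for future study. For sets of that special shape uniqueness is the classical fact that the mean residual life determines a distribution. In general, however, the Voronoi regions for $n+1$ do not refine those for $n$, and the centroid conditions form an infinite linear system that expresses each weight through later ones.

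Two other identification results are close to our subject. First, if a distribution on $\D R^d$ has a density $f$ and a finite moment of order greater than two, then the empirical measures of its optimal sets converge to the distribution with density proportional to $f^{d/(d+2)}$ (see \cite{B} and \cite[Theorem 7.5]{GL}). Optimal sets therefore distinguish such distributions from one another. This argument is not available on $\D N$: whatever the positive weights, the part of an optimal set in a fixed bounded interval eventually consists of exactly the natural numbers in that interval. Second, Liu and Pag\`es \cite{LP} characterize a distribution by its error function $\ga\mapsto V(P;\ga)$. That uses the values of the function, whereas we are given only one minimizer of each size.

We settle the uniqueness question for all positive weights on $\D N$ or $\D Z$ with finite variance. Theorem~\ref{main} states that \emph{if $P$ has finite variance and its support is an infinite set of consecutive integers, and if a distribution $Q$ on $\D R$ with finite variance shares an optimal set of $n$-means with $P$ for every $n$, then $Q=P$.} The weights may oscillate arbitrarily, and the optimal sets need not be unique. Equal spacing of the support is used in an essential way in the proof, and the question for arbitrary supports on the line is left open.

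Three known ideas enter the proof. The first is the exchange argument for interval partitions, which rests on the Monge property of the squared error \cite{AST, W}; see \cite{GLM} for a survey. The second is Hartigan's test of moving one point to a neighboring cluster \cite{HW}. The third is Doeblin's method of proving that bounded harmonic functions are constant by making two chains meet \cite{L}.

\subsection{Delineation} Section~\ref{sec2} collects the facts about optimal partitions. In Section~\ref{sec3}, we assume that the centroid equations have a bounded nonconstant solution and describe the cells at its jumps. The spacing of the integers enters there, through Lemma~\ref{step}. Section~\ref{sec4} shows that each value of the solution is an average of later values. Section~\ref{sec5} derives a contradiction from this. Section~\ref{sec6} contains the uniqueness theorem, a stability statement, two examples and an open problem.

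\section{Basic preliminaries}\label{sec2}

Until the end of Section~\ref{sec5}, $S$ is an infinite set of consecutive integers, and $P$ has finite variance and mass $p_l>0$ at each $l\in S$, with $P(S)=1$. Intervals are intervals of integers, and in $[k,\ell]$ we allow $\ell=\infty$. For a nonempty interval $I\subset S$, write
\[Av(I):=\frac1{P(I)}\sum_{l\in I}l\,p_l,\qquad Er(I):=\sum_{l\in I}p_l\,(l-Av(I))^2.\]
For adjacent intervals $I$ and $J$, we have
\begin{equation}\label{ward}
Er(I\cup J)=Er(I)+Er(J)+\frac{P(I)P(J)}{P(I)+P(J)}\big(Av(J)-Av(I)\big)^2.
\end{equation}

By a \emph{partition} we mean a partition of $S$ into finitely many nonempty intervals, called \emph{cells}. Its error is the sum of $Er$ over the cells. Its \emph{cuts} are the half-integers separating adjacent cells. We say that a cell \emph{contains} the half-integer $m+\frac12$ if it contains both $m$ and $m+1$. A partition with $n$ cells is \emph{optimal} if its error is $V_n$. By Proposition~\ref{prop0}, the optimal partitions are exactly the Voronoi partitions of $S$ generated by optimal sets.

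Integer translations and multiplication of $P$ by a positive constant preserve optimal partitions. We use both freely to normalize.

\begin{lemma}\label{local}
Let $I$ and $J$ be adjacent cells of an optimal partition, where $I$ ends at $-1$ and $J$ begins at $0$. Then
\begin{equation}\label{mid}
-2<Av(I)+Av(J)<0.
\end{equation}
If $r\ge1$ and $[0,r]\subset J$, then
\begin{equation}\label{hart}
Av[0,r]\;Av[1,r]\le\frac{P(I)}{P(I)+p_0}\,Av(I)^2 .
\end{equation}
Inequality \eqref{hart} remains true if $I$ is extended to the left.
\end{lemma}

\begin{proof}
Inequality \eqref{mid} says that the Voronoi boundary lies strictly between $-1$ and $0$. If $J=[0,r]$, then moving the point $0$ from $J$ to $I$ cannot reduce the error, and by \eqref{ward} this is \eqref{hart}. The left side of \eqref{hart} increases with $r$, and the right side increases when $I$ is extended to the left.
\end{proof}

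The next lemma is the classical exchange argument (compare \cite{AST}). We give the proof because the support is infinite and ties are allowed.

\begin{lemma}\label{exchange}
Let $\Pi$ and $\Pi'$ be optimal partitions with $n$ and $n+1$ cells.

$(i)$ No cell of $\Pi$ contains two cuts of $\Pi'$.

$(ii)$ If $g$ is a cut of both, then the partition that agrees with $\Pi$ to the left of $g$ and with $\Pi'$ to the right of $g$ is optimal.
\end{lemma}

\begin{proof}
If $I,J,K$ are consecutive nonempty intervals, the last term of \eqref{ward} increases strictly when $J$ is replaced by $J\cup K$. Hence
\[Er(I\cup J)+Er(J\cup K)<Er(I\cup J\cup K)+Er(J).\]
List the cuts of two partitions as $u_0<u_1<\cdots$ and $v_0<v_1<\cdots$, adding $-\infty$ and $\infty$ at the ends. Suppose that $u_{i-1}<v_j<v_{j+1}\le u_i$. Then the partitions
\[(u_0,\dots,u_{i-1},v_{j+1},\dots)\quad\text{and}\quad(v_0,\dots,v_j,u_i,\dots)\]
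have the same total number of cells as the original pair. Their total error is no larger, and it is strictly smaller if $v_{j+1}<u_i$.

Apply this to optimal partitions $u$ and $v$ with $m-1$ and $m+1$ cells, taking $j=i$ to be the least $i\ge1$ with $v_{i+1}\le u_i$. Both new partitions have $m$ cells, so $2V_m\le V_{m-1}+V_{m+1}$. By this convexity,
\[V_a+V_b\ge V_n+V_{n+1}\quad\text{whenever } a+b=2n+1.\]
If $(i)$ failed, an exchange between $\Pi$ and $\Pi'$ would contradict this inequality. In $(ii)$, swapping the parts to the right of $g$ gives two partitions with $2n+1$ cells in total and total error $V_n+V_{n+1}$. Hence both are optimal.
\end{proof}

\section{The centroid equations and the jumps of a solution}\label{sec3}

For every $n$, fix an optimal partition $\Pi_n$ with $n$ cells. Consider the \emph{centroid equations}
\begin{equation}\label{cent}
\sum_{l\in C}p_l\,h_l\,(l-Av(C))=0\qquad\text{for every cell $C$ of every $\Pi_n$}.
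\end{equation}
Constant sequences are solutions, and we shall prove that they are the only bounded solutions. \emph{From here until Theorem~\ref{liouville}, we assume that $h$ is a bounded nonconstant real solution of \eqref{cent}.}

Call $m+\frac12$ a \emph{jump} if $h_m\ne h_{m+1}$. A cell cannot contain exactly one jump, for then $h$ would be monotone and nonconstant on it, and the sum in \eqref{cent} would not vanish. Since $V_n\to0$, each jump $g$ is a cut of $\Pi_n$ for all large $n$. Let $\tau(g)\ge1$ be the last $n$ for which it is not a cut.

\begin{lemma}\label{wave}
After a reflection of the line if necessary, there are consecutive jumps $g_0<g_1<g_2<\cdots$ with $\tau(g_0)<\tau(g_1)<\cdots$ such that, for each $k\ge 0$, the cell of $\Pi_{\tau(g_k)+1}$ immediately to the right of $g_k$ contains $g_{k+1}$.
\end{lemma}

\begin{proof}
Let $g_0$ be any jump. The cell of $\Pi_{\tau(g_0)}$ containing $g_0$ also contains a neighboring jump $g_1$, and after a reflection $g_1>g_0$. Suppose that a cell of $\Pi_{\tau(g_k)}$ contains $g_k$ and $g_{k+1}$. By Lemma~\ref{exchange}$(i)$, $g_k$ is the only cut of $\Pi_{\tau(g_k)+1}$ in that cell. This gives the last assertion and $\tau(g_{k+1})>\tau(g_k)$. In particular, $g_k$ is a cut of $\Pi_{\tau(g_{k+1})}$. The cell of that partition containing $g_{k+1}$ must therefore contain the next jump to the right, and the induction continues.
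\end{proof}

Write $g_k=m_k+\frac12$. For $k\ge1$, the sequence $h$ is constant on the \emph{block}
\[B_k:=[m_{k-1}+1,m_k],\qquad\text{with mean } b_k:=Av(B_k).\]
Let $n(k)$ be the last $n>\tau(g_{k-1})$ for which the cell of $\Pi_n$ immediately to the right of $g_{k-1}$ contains $g_k$. Denote this cell by
\[C_k=[m_{k-1}+1,t_k],\qquad\text{with mean } a_k:=Av(C_k).\]
It contains a second jump, so $t_k>m_{k+1}$. In $\Pi_{n(k)+1}$, the first two cells to the right of $g_{k-1}$ have the form
\[L_k=[m_{k-1}+1,r_k],\qquad C_k'=[r_k+1,t_k'].\]
Here $r_k\le m_k$ by the choice of $n(k)$, and $t'_k\ge t_k$ by Lemma~\ref{exchange}$(i)$.

Once a cut is permanent, a Voronoi boundary is confined to a gap of length one. The neighboring mean can then move only in small steps.

\begin{lemma}\label{step}
For every $k\ge1$, we have $a_k<Av(L_k)+2\le b_k+2\le m_k+2$. In particular, if $a_k\ge m_k+1$, then $L_k=B_k$.
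\end{lemma}

\begin{proof}
Translate so that $m_{k-1}=-1$, and let $I$ be the cell of $\Pi_{n(k)}$ ending at $-1$. By \eqref{mid}, $Av(I)+a_k<0$. By Lemma~\ref{exchange}$(ii)$, $I$ and $L_k$ are adjacent cells of an optimal partition, so $Av(I)+Av(L_k)>-2$. Subtraction gives the first inequality, and the others are immediate. If $a_k\ge m_k+1$, then $r_k\ge Av(L_k)>m_k-1$.
\end{proof}

\begin{lemma}\label{beyond}
Translate so that $r_k=-1$. Put $\delta:=-Av(L_k)\ge1$, $y:=a_k$ and $t:=t_k$, and assume that $y>0$. Then $y<2-\delta\le1$, and the following hold.

$(i)$ Let $r\ge t$ satisfy \eqref{hart} with $I=L_k$. Put $z=Av[0,r]$, $\rho=Av[1,r]$ and $y_r=Av(L_k\cup[0,r])$. Then $0<y_r(\delta-z)\le z(\delta-\rho)$.

$(ii)$ The number $\kappa:=\dfrac{y\,p_0}{(1-y)p_1}$ satisfies $\kappa\le\dfrac{2(1-y)}{2-y}\le 1-\dfrac y2$ and $\kappa\le\dfrac3{10}\Big(2+\dfrac{p_2}{p_1}\Big)$.

$(iii)$ We have $\displaystyle\sum_{l=2}^tp_l(l-y)\le\frac2y(1-y)p_1$ and $\displaystyle\sum_{l=1}^tl\,p_l\le4p_1+2p_2$.
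\end{lemma}

\begin{proof}
The bound on $y$ is Lemma~\ref{step}. Let $A=P(L_k)$ and $q=P[1,r]$. We have
\[A(\delta+y_r)=(p_0+q)(z-y_r),\qquad p_0\rho=(p_0+q)(\rho-z).\]
Substituting these into $z\rho(1+p_0/A)\le\delta^2$, which is \eqref{hart}, we obtain
\[z\rho(z-y_r)+z(\rho-z)(\delta+y_r)\le\delta^2(z-y_r).\]
This rearranges to $(z+\delta)\big(y_r(\delta-z)-z(\delta-\rho)\big)\le0$. Since $y_r\ge y>0$ and $z^2<z\rho<\delta^2$, part $(i)$ follows.

Since $t\le t_k'$, part $(i)$ applies with $r=t$, and it gives $\rho<\delta<2-y$. Multiplying its inequality by $p_0+q$, we find $yp_0\le q(\rho-y)(1-\rho/\delta)$. Therefore
\[y(2-y)p_0\le q(\rho-y)(2-y-\rho)=q\big((1-y)^2-(\rho-1)^2\big)\le(1-y)^2q\,\rho(2-\rho).\]
Now $q(2-\rho)=\sum_{l=1}^tp_l(2-l)\le p_1$ and $\rho<2$, which give the first bound in $(ii)$. The second follows from $\rho(2-\rho)\le\frac35(3-\rho)$ and $q(3-\rho)\le2p_1+p_2$.

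Finally, $\rho<2-y$ means that $\sum_{l=2}^tp_l(l-2+y)<(1-y)p_1$. Part $(iii)$ follows, because $l-y\le\frac2y(l-2+y)$ for $l\ge2$ and $l\le3(l-2)$ for $l\ge3$.
\end{proof}

\section{A maximum principle for the centroid equations}\label{sec4}

Let $\mathcal S$ be the space of bounded solutions $e$ of \eqref{cent} that are constant on each block $B_k$. It contains $1$ and $h$. For $e\in\mathcal S$, we write $e_l$ for the value at the point $l$ and $e[k]$ for the value on the block $B_k$, and we put $\mu_l:=p_le_l$. The equation of the cell $C_k$ reads
\begin{equation}\label{basic}
\Phi_k\,e[k]=\sum_{l=m_k+1}^{t_k}\mu_l(l-a_k),\qquad\text{where }\Phi_k:=P(B_k)(a_k-b_k)>0.
\end{equation}

Call $k$ \emph{exceptional} if $a_k>m_k+1$ and $B_{k+1}$ is a single point, and \emph{ordinary} otherwise. For ordinary $k$, grouping the terms of \eqref{basic} by blocks gives
\begin{equation}\label{avg}
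e[k]=\sum_{j>k}w_{kj}\,e[j]\quad\text{for all }e\in\mathcal S,\qquad w_{kj}\ge0,\qquad\sum_{j>k}w_{kj}=1.
\end{equation}
Indeed, by Lemma~\ref{step}, only the point $m_k+1$ can have a negative coefficient. If it does, then $m_k+2$ lies in the same block and outweighs it, because $\kappa<1$ in Lemma~\ref{beyond}.

We shall obtain \eqref{avg} for exceptional $k$ as well, by combining the equations of several cells. In Section~\ref{sec5} we need to know how the resulting weights behave far from $B_k$, and the following notation records this.

A function $\theta:\set{0,1,2,\dots}\to[0,\infty)$ is \emph{regular} if
\[\frac{\theta(l')}{l'}\le500\,\frac{\theta(l)}l\qquad\text{whenever }6\le l\le l'.\]
Nonnegative linear combinations of regular functions are regular. The values on $[0,5]$ may be any nonnegative numbers. A function that equals $1$ on $[6,r]$, or equals $l-a$ there with $0\le a\le2$, and vanishes beyond $r$ is regular. For linear forms $U,V$ on $\mathcal S$, we write $U\preceq V$ if
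\[V-U=\sum_{l\ge0}\theta(l)\mu_l\quad\text{for all }e\in\mathcal S\]
with some regular $\theta$, called the \emph{remainder}. This relation is transitive, and it implies $U\le V$ when $e_l\ge0$ for all $l\ge0$.

\begin{lemma}\label{single}
Suppose that $B_j$ is a single point. Normalize so that $B_j=\set0$ and $p_1=1$, and put $p:=p_0$ and $x:=p_2$. Write $C_j=[0,t_j]$ and $C'_j=[1,T]$, and let their means be $s$ and $1+\sigma$. Then
\[x\le P[2,T]\le p,\qquad\frac{1+2x}{p+1+x}\le s\le1,\qquad\omega:=\frac{1-s}{ps}\le\frac1{1+2x}.\]
Moreover, the following relations hold, with remainders vanishing beyond $T$.

$(a)$ $e_0\preceq(2.02+2p)\,e_1$. The remainder is still regular if the origin is moved two steps to the left.

$(b)$ $\mu_2\preceq p\,e_1$.

$(c)$ If $p>\frac1{100}$ and $t\ge2$, then $\sum_{t<l\le t_j}\mu_l(l-s)\preceq ps\,e_1$.

$(d)$ If $p>\frac1{100}$, then $e_0\preceq(1+\omega)\big(e_1+\frac12\mu_2\big)$.
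\end{lemma}

\begin{proof}
Recall that $T\ge t_j\ge2$. Put $q=P[2,T]$, $\vartheta=q/(1+q)$ and $\lambda=p/(1+p)$. Then $\sigma=\vartheta\,(Av[2,T]-1)$. Inequality \eqref{hart} for the cells $\set0$ and $[1,T]$ says that $\sigma\,(Av[2,T]-1)\le\lambda$. Hence
\begin{equation}\label{sig}
\vartheta\le\sigma\le\lambda,\qquad\sigma^2\le\lambda\vartheta.
\end{equation}
It follows that $q\le p$ and $\sum_{l=2}^Tp_l(l-1)=\sigma(1+q)\le p$, so $s\le1$. Also
\[s\ge Av[0,2]=\frac{1+2x}{p+1+x}\ge1-\lambda,\]
which gives the bound on $\omega$. The equations of the two cells are
\begin{equation}\label{two}
ps\,e_0=\sum_{l=1}^{t_j}\mu_l(l-s),\qquad\sigma e_1=\sum_{l=2}^T\mu_l(l-1-\sigma).
\end{equation}
The second one gives $(1-\sigma)\mu_2\preceq\sigma e_1$, and $(b)$ follows.

For $(a)$, put $\gamma=1.02+2p$. Since $\gamma(1-\sigma)\ge1+\lambda\ge2-s$, we have
\[\gamma(l-1-\sigma)-(l-s)\ge(\gamma-1)(l-2)\qquad(l\ge2).\]
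By \eqref{two}, the difference $(1-s+\gamma\sigma)e_1-ps\,e_0$ is thus a sum $\sum_{l=2}^T\theta(l)\mu_l$ with $(\gamma-1)(l-2)\le\theta(l)\le\gamma l$. Since $3\gamma/(\gamma-1)\le153$, this remainder is regular for both choices of origin. Now $(a)$ follows from $1-s\le\lambda$, $\sigma\le\lambda$ and $ps\ge\lambda$.

For $(c)$ and $(d)$, put $\gb=(3-s)/(2-\sigma)$. We claim that
\begin{equation}\label{beta}
\gb\sigma\le ps.
\end{equation}
The claim is $\frac\sigma{2-\sigma}\le\frac{ps}{3-s}$. In view of the lower bound on $s$, it suffices to prove
\[\sigma\le\frac{2\lambda(1+2x)}{(2+x)(1+\lambda)}.\]
From $\sigma(1+q)\ge2q-x$ we get $(2+x)\vartheta\le\sigma+x$, and then \eqref{sig} gives $\sigma\big((2+x)\sigma-\lambda\big)\le\lambda x$. If the desired bound failed, we would have
\[\lambda x>\frac\lambda{1+\lambda}\cdot\frac{\lambda(1-\lambda+4x)}{1+\lambda}.\]
This says that $x(1-\lambda)^2>\lambda(1-\lambda)$, that is, $x>p$, which is a contradiction. So \eqref{beta} holds.

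Since $s\le Av[0,T]=(1+\sigma)\frac{1+q}{p+1+q}$, we have
\[\gb-1=\frac{1+\sigma-s}{2-\sigma}\ge\frac p{2(2p+1)}.\]
For $p>\frac1{100}$ this gives $2\gb/(\gb-1)\le410$. Hence any nonnegative function that lies between $(\gb-1)(l-3)$ and $\gb l$ on $[3,T]$ and vanishes beyond $T$ is regular. We now use \eqref{two} and the identity
\[\gb(l-1-\sigma)-(l-s)=(\gb-1)(l-3).\]
They yield
\[\sum_{t<l\le t_j}\mu_l(l-s)\preceq\gb\sigma e_1\quad(t\ge2),\qquad ps\,e_0\preceq(\gb-1)(2e_1+\mu_2).\]
Since $2(\gb-1)=1-s+\gb\sigma$, both $(c)$ and $(d)$ follow from \eqref{beta}.
\end{proof}

Put $R_j:=\max\set{t_j,t'_{j-1}}$ if $j\ge2$ and $B_{j-1}$ is a single point, and $R_j:=t_j$ otherwise. Below, $c$ denotes a positive absolute constant, which may change from one occurrence to the next.

\begin{prop}\label{exc}
Let $k$ be exceptional, and translate so that $B_{k+1}=\set0$. Then $0\preceq e[k]$, with a remainder vanishing beyond $\max_{k\le j\le k+4}R_j$. If moreover $e\in\mathcal S$ satisfies $0\le e\le1$ on all blocks, then
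\begin{equation}\label{harn}
e[k]\ge c\,e[k+1]^2.
\end{equation}
\end{prop}

\begin{proof}
We use the notation of Lemma~\ref{single} for $j=k+1$ and that of Lemma~\ref{beyond} for $k$. Thus $p_1=1$, $p=p_0$, $x=p_2$, $s=a_{k+1}$, $y=a_k>0$, $t=t_k$ and $L_k=B_k$. Put $A=P(B_k)$, $\Phi=\Phi_k=A(\delta+y)$ and $r=t_{k+1}\ge2$. By \eqref{basic} and Lemma~\ref{beyond}$(iii)$,
\begin{equation}\label{G}
\Phi\,e[k]=\sum_{l=0}^t\mu_l(l-y),\qquad A\le\Phi=\sum_{l=0}^tp_l(l-y)\le4+2x.
\end{equation}
Since $n(k+1)>\tau(g_{k-1})$, the cell of $\Pi_{n(k+1)}$ ending at $-1$ is contained in $B_k$. Hence \eqref{hart} holds with $I=B_k$ for this $r$ and for every smaller one.

Only the equations of $C_k,\dots,C_{k+3}$, of $C'_{k+1}$, and of $C'_{k+3}$ when $B_{k+3}$ is a single point, are used below. This accounts for the assertion about the support of the remainder. In the proofs of \eqref{harn} we assume that $0\le e\le1$. There are four cases.

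\smallskip
\emph{Case 1. $p\le\frac1{100}$.}

We have $\kappa\le2(1-y)$ and $\kappa\le p/(1-y)$, so $\kappa\le\sqrt{2p}<0.15$. By Lemma~\ref{single}$(a)$, $e_0\preceq2.04\,e_1$. Therefore
\[\tfrac12(1-y)e_1\preceq(1-y)(e_1-\kappa e_0)\preceq\Phi\,e[k].\]
Also $\Phi\le9(1-y)$: use Lemma~\ref{beyond}$(iii)$ if $y\ge\frac12$, and \eqref{G} if $y<\frac12$. Hence $e[k]\ge e_1/18\ge c\,e_0$.

In the remaining cases we assume that $p>\frac1{100}$.

\smallskip
\emph{Case 2. $t\ge r$.}

Let $s_2=Av[0,2]\le s$. Then $(1+2x)(1-s_2)\le ps_2$, and $\kappa\le\frac35(1+2x)$ by Lemma~\ref{beyond}$(ii)$. Hence $y(1-s_2)\le\frac35s_2(1-y)$. Since $1-y=p/(p+\kappa)>1/101$, we obtain
\[1-\frac ys\ge1-\frac y{s_2}\ge\frac25(1-y)>\frac1{500}.\]
By the equation of $C_{k+1}$,
\[\Phi\,e[k]=\Big(1-\frac ys\Big)\sum_{l=1}^tl\mu_l+\frac ys\sum_{r<l\le t}\mu_l(l-s).\]
The coefficient of $\mu_l$ lies between $l/500$ and $l$ on $[1,t]$, so $0\preceq e[k]$. The same equation also gives
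\[\Phi\,e[k]=(s-y)\sum_{l=0}^t\mu_l+\sum_{r<l\le t}\mu_l(l-s)\ge\frac{ps}{500}\,e_0.\]
Since $ps\ge p(1+2x)/(2p+1)\ge c\,\Phi$, we get $e[k]\ge c\,e_0$.

\smallskip
\emph{Case 3. $2\le t<r$.}

Put $q=P[1,r]$, $\rho=Av[1,r]$ and $y_r=Av(B_k\cup[0,r])$, so that $y<y_r<s$. Also put
\[Y=\sum_{t<l\le r}\mu_l(l-s),\qquad\phi=\sum_{t<l\le r}p_l(l-s).\]
By Lemma~\ref{beyond}$(i)$, $\rho<\delta<2$ and
\[\frac s{y_r}-1\ge\frac{\rho-s}{\delta-\rho}\ge\frac{q(\rho-s)}{q(2-\rho)}\ge ps,\]
because $q(\rho-s)=ps$ and $q(2-\rho)\le p_1=1$. The equation of $C_{k+1}$ and Lemma~\ref{single}$(c)$ now give
\[0\preceq\Big(1-\frac{y_r}s\Big)\sum_{l=1}^tl\mu_l-\frac{y_r}s\,Y=\sum_{l=0}^t\mu_l(l-y_r).\]
Consequently,
\[0\preceq(y_r-y)\sum_{l=0}^t\mu_l\preceq\Phi\,e[k].\]

To prove \eqref{harn}, note that $(y_r-y)(A+p+q)\ge\phi$ and $A+p+q\le5+4p\le504p$. Thus $\Phi\,e[k]\ge\phi\,e_0/504$. On the other hand, $(s-y)P[0,t]=\Phi+\phi$ and $P[0,t]\le1+2p\le102p$, so
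\[\Phi\,e[k]=(s-y)\sum_{l=0}^t\mu_l-Y\ge\frac{\Phi\,e_0}{102}-\phi.\]
Use the first estimate if $\phi\ge\Phi e_0/204$, and the second otherwise. Either way, $e[k]\ge c\,e_0^2$.

\smallskip
\emph{Case 4. $t=1$.}

Here $\Phi=(1-y)(1-\kappa)$ and
\begin{equation}\label{c4}
(1-\kappa)\,e[k]=e_1-\kappa e_0.
\end{equation}
Put
\[\zeta=Av[0,2]\,Av[1,2]=\frac{(1+2x)^2}{(1+x)(p+1+x)}.\]
By \eqref{hart}, $\zeta<\delta^2$ and $A\ge p\zeta/(\delta^2-\zeta)$. The function $(\delta+y)/(\delta^2-\zeta)$ decreases in $\delta$, and $\delta<2$. Hence $\Phi\ge p\zeta(2+y)/(4-\zeta)$. Substituting $y=\kappa/(p+\kappa)$, we find $(1-\kappa)(4-\zeta)\ge\zeta(2p+3\kappa)$. Therefore
\begin{equation}\label{kappa}
0<\kappa\le\frac{3+4x+2p(1-2x-4x^2)}{6+16x+12x^2+4p(1+x)}\le\frac{3+4x}{6+16x+12x^2}\le\frac12.
\end{equation}

Suppose first that $x\ge\frac13$. Then $1-2x-4x^2\le-\frac19$, and \eqref{kappa} gives $p\le20$ and $\kappa\le1/(2+p)$. By Lemma~\ref{single}$(b)$ and $(d)$, $e_0\preceq\frac85(1+\frac p2)e_1$. Hence $\kappa e_0\preceq\frac45e_1$, and both assertions follow from \eqref{c4}.

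Now suppose that $x<\frac13$. We first show that
\begin{equation}\label{e2}
e_2\preceq4.6\,e_1.
\end{equation}
This is clear if $1$ and $2$ lie in the same block. Otherwise $B_{k+2}=\set1$, and $C_{k+2}=[1,\ell]$ with $\ell\ge3$ and mean $a\le2$. Put
\[u=p_3,\qquad\xi=\frac ux,\qquad q=P[3,\ell],\qquad v=\sum_{l=4}^\ell p_l(l-3).\]
Inequality \eqref{hart} for the cells $\set1$ and $C'_{k+2}$ gives $(1+x)(q+v)^2\le q(x+q)$. Hence $v\le x/(2+2x)$. With $W=P[1,\ell]$, we have
\[W(a-1)\le x+2u+3v,\qquad W(2-a)\ge1-u-2v,\qquad W(3-a)=2+x-v\ge2.\]
So the equation of $C_{k+2}$ yields
\[(1-u-2v)\,x\,e_2+2u\,e_3\preceq(x+2u+3v)\,e_1.\]
Moreover, $e_2\preceq2.02\,(1+1/\xi)\,e_3$. This is clear if $2$ and $3$ lie in the same block, and otherwise it follows from Lemma~\ref{single}$(a)$ for $B_{k+3}=\set2$. Combining these relations and dividing by $x$, we obtain
\[\Big(1-x\xi-\frac x{1+x}+\frac{0.99\,\xi^2}{1+\xi}\Big)e_2\preceq\Big(1+2\xi+\frac3{2+2x}\Big)e_1.\]
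Since $x<\frac13$, $4.6$ times the coefficient on the left exceeds the coefficient on the right by at least
\[1.32-3.54\,\xi+\frac{4.55\,\xi^2}{1+\xi}=\frac{1.01\,\xi^2-2.22\,\xi+1.32}{1+\xi}.\]
The quadratic has negative discriminant, so this is positive, and \eqref{e2} follows.

By \eqref{e2} and Lemma~\ref{single}$(d)$,
\[e_0\preceq(1+\omega)(1+2.3x)\,e_1\preceq4e_1.\]
Let $\bar\omega=1/(1+2x)\ge\omega$. By \eqref{kappa},
\[\kappa(1+\bar\omega)\le\frac{3+7x+4x^2}{3+14x+22x^2+12x^3}\le\frac1{1+7x/3}.\]
Since $2.3<7/3$ and $1-\omega\le(\bar\omega-\omega)+2x$, it follows that
\[\kappa e_0\preceq\frac{1+\omega}{1+\bar\omega}\cdot\frac{1+2.3x}{1+7x/3}\;e_1\preceq\big(1-c(1-\omega)\big)e_1.\]
By \eqref{c4}, $0\preceq c(1-\omega)e_1\preceq e[k]$. If $0\le e\le1$, the equation of $C_{k+1}$ also gives $e_0\le\omega e_1+1-\omega$, and so $e[k]\ge\frac12\big(e_1-(1-\omega)\big)$. Use the first bound if $1-\omega\ge e_1/2$, and the second otherwise. We obtain $e[k]\ge c\,e_1^2\ge c\,e_0^2$, which completes the proof.
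\end{proof}

For exceptional $k$, define $w_{kj}=\sum_{l\in B_j}p_l\theta(l)$, where $\theta$ is the remainder in Proposition~\ref{exc}. Taking $e=1$ shows that these weights have sum one. Thus \eqref{avg} holds for every $k$, and we have the following maximum principle.

\begin{cor}\label{maxp}
The numbers $\sup_{j\ge k}h[j]$ and $\inf_{j\ge k}h[j]$ do not depend on $k\ge1$.
\end{cor}

\section{Bounded solutions of the centroid equations}\label{sec5}

The two numbers in Corollary~\ref{maxp} are distinct, since $h[1]\ne h[2]$. After an affine change of $h$, they are $1$ and $0$. Thus, for $e=h$ and for $e=1-h$,
\begin{equation}\label{norm}
0\le e[j]\le1\ \text{ for all }j,\qquad\liminf_{j\to\infty}e[j]=0.
\end{equation}
We may view $w_{kj}$ as the transition probabilities of a chain moving to the right. We first find blocks that this chain cannot easily avoid.

Choose $k_0\ge2$ such that either $R_j$ is finite for all $j\ge k_0$, or $R_j=\infty$ for infinitely many $j$. For $i>k_0$, put $R^*_i:=\max_{k_0\le j<i}R_j$. Call $i$ \emph{heavy} if
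\begin{equation}\label{heavy}
\sum_{m_i<l\le R^*_i}p_l(l-b_i)\le18\,P(B_i).
\end{equation}

\begin{lemma}\label{manyheavy}
There are infinitely many heavy indices.
\end{lemma}

\begin{proof}
The interval $U_j=[m_{j-1}+1,R_j]$ has mean less than $b_j+2$, by Lemma~\ref{step} and \eqref{sig}. Put $F_j=\sum_{m_j<l\le R_j}p_l(l-b_j)$, and let $M_j$ be the largest of $P(B_j)$, $P(B_{j+1})$ and $P(B_{j+2})$. Points beyond $B_{j+2}$ satisfy $l-b_j\ge3$, so
\[F_j\le2P(U_j)\le6M_j+\tfrac23F_j.\]
Hence $F_j\le18M_j$.

Call $j>k_0$ a \emph{record} if $R_j\ge R^*_j$. By the choice of $k_0$, there are infinitely many records. Let $j$ be one of them. If $i\in\set{j,j+1,j+2}$ satisfies $P(B_i)=M_j$ and $R_i^*\le R_j$, then $i$ is heavy. Such an $i$ exists unless $P(B_{j+2})>P(B_{j+1})$ and $R_{j+1}>R_j$. In that event $j+1$ is a record, and we repeat the argument. The masses of the blocks cannot increase forever, so we reach a heavy index $i\ge j$.
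\end{proof}

\begin{lemma}\label{transport}
Let $e=h$ or $e=1-h$. Then $\min\set{e[i-1],e[i]}\to0$ as $i\to\infty$ through heavy indices.
\end{lemma}

\begin{proof}
Let $i$ be heavy and $k_0\le k\le i-2$. We claim that if $k$ is ordinary or $k\le i-7$, then
\begin{equation}\label{ratio}
\sum_{j>i}w_{kj}\le D\,w_{ki},\qquad\text{where }D=36\cdot500.
\end{equation}
For any real $a\le b_i-1$ and any $l>m_i$, we have $l-a\le2(b_i-a)(l-b_i)$. So \eqref{heavy} gives
\begin{equation}\label{lever}
\sum_{m_i<l\le R_i^*}p_l(l-a)\le36\,P(B_i)(b_i-a).
\end{equation}

Suppose that $k$ is ordinary. Then $a_k\le b_i-1$: either $a_k\le m_k+1$ and $b_i\ge m_k+2$, or $a_k<m_k+2$ and $b_i\ge m_k+3$. If $t_k\le m_i$, the left side of \eqref{ratio} vanishes. Otherwise \eqref{ratio} follows from \eqref{basic} and \eqref{lever} with $a=a_k$.

Suppose that $k\le i-7$ is exceptional, and use the origin of Proposition~\ref{exc}. Then $B_i\subset[6,\infty]$, and the remainder $\theta$ vanishes beyond $R_i^*$. For $l'>m_i$, multiply the inequality $\theta(l')\,l\le500\,\theta(l)\,l'$ by $p_l$ and sum over $l\in B_i$. This gives $\theta(l')P(B_i)b_i\le500\,l'w_{ki}$. Now \eqref{ratio} follows from \eqref{lever} with $a=0$.

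Let $0<\epsilon<1$. By \eqref{norm}, for all large $i$ there is an index $k\in[k_0,i]$ with $e[k]\le\epsilon$. Take the largest one. If $k\ge i-1$, the minimum in the statement is at most $\epsilon$. If $k\le i-2$ and \eqref{ratio} holds, then
\[0\ge\sum_{j>k}w_{kj}(e[j]-\epsilon)\ge\sum_{k<j<i}w_{kj}(e[j]-\epsilon)+w_{ki}\big(e[i]-(D+1)\epsilon\big).\]
The weights on the right are not all zero, by \eqref{avg} and \eqref{ratio}. Since $e[j]>\epsilon$ for $k<j<i$, we conclude that $e[i]\le(D+1)\epsilon$.

The only other possibility is that $k$ is exceptional and $i-6\le k\le i-2$. Then \eqref{harn} gives $e[k+1]\le\sqrt{\epsilon/c}$, and we repeat the argument with $\sqrt{\epsilon/c}$ in place of $\epsilon$. The index $k$ increases each time, so this happens at most five times. Thus, for all large heavy $i$, the minimum is at most an absolute constant times $\epsilon^{1/32}$.
\end{proof}

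\begin{lemma}\label{overlap}
Let $e=h$ or $e=1-h$. There is no sequence of heavy indices $i\to\infty$ along which $e[i-1]\to0$ and $e[i]\to1$.
\end{lemma}

\begin{proof}
Suppose that there is such a sequence. All limits are taken along it, and we pass to subsequences when convenient. By \eqref{harn}, $k=i-1$ is eventually ordinary. Translate so that $B:=B_i$ begins at $0$, and put
\[y=a_k<1,\quad A=P(B_k),\quad\delta=-b_k\ge1,\quad\Phi=A(\delta+y),\quad J=[m_i+1,t_k].\]
Equation \eqref{basic} reads
\[\Phi\,e[k]=P(B)(b_i-y)\,e[i]+\sum_{l\in J}\mu_l(l-y),\]
and all its terms are nonnegative. Using it for $e$ and for the constant $1$, we obtain
\begin{equation}\label{small}
P(B)(b_i-y)=o(\Phi),\qquad\sum_{l\in J}\mu_l(l-y)=o(\Phi),\qquad\sum_{l\in J}p_l(l-y)=(1-o(1))\Phi.
\end{equation}
By \eqref{heavy}, the last sum is at most $18P(B)(1+b_i-y)$. Hence $\Phi=O(P(B))$ and $b_i-y\to0$. In particular, $\liminf y\ge0$.

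If $y>0$, then $L_k=B_k$, and $B$ contains $0$ and $1$ because $k$ is ordinary. Lemma~\ref{beyond} then gives
\[P(B)(b_i-y)\ge(1-\kappa)(1-y)p_1\ge\frac{y^2}4\sum_{l\in J}p_l(l-y).\]
In view of \eqref{small}, it follows that $y\to0$, and so $b_i\to0$. Therefore $p_0/P(B)\to1$. Also $1-o(1)\le\Phi/A<2$ by Lemma~\ref{step}, and hence $A=O(p_0)$.

Next we show that $L_k=B_k$ eventually. Otherwise $r_k\le-2$. Since $y<r_k+2$ and $y\to0$, we must have $r_k=-2$ and $y<0$. Lemma~\ref{beyond}$(iii)$, applied with the origin at $-1$, gives
\[\sum_{l=1}^{t_k}p_l(l-y)\le\frac{2|y|\,p_0}{1+y}\le\frac2{1+y}\,P(B)(b_i-y),\]
which contradicts \eqref{small}.

Thus $C'_k=[0,t'_k]$. Let $z$ be its mean. By \eqref{hart},
\[\max\set{z,z^2}\le\frac{A\,\delta^2}{A+p_0}.\]
Since $\delta<2+o(1)$ and $A=O(p_0)$, we get $\limsup z<2$ and $p_0z=O(A)$. The equation of $C_k'$ for the solution $1-e$ is
\begin{equation}\label{last}
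\sum_{l=0}^{t'_k}p_l(1-e_l)(l-z)=0.
\end{equation}
The terms with $l\in B$ have sum at least $-(1-e[i])P(B)z=-o(A)$. The terms with $l\ge2$ are nonnegative, and for them $(l-z)/(l-y)$ is bounded away from zero. There are two cases.

\emph{Case 1. Either $1\in B$, or $p_1=o(A)$.} By \eqref{small}, the terms of \eqref{last} with $l\in J$ have sum at least a fixed positive multiple of $A$. This is a contradiction.

\emph{Case 2. $B=\set0$, and $p_1/A$ is bounded away from zero.} Then $e_1\to0$ by \eqref{small}, while $e_0\to1$. By Lemma~\ref{single}$(a)$, $p_0/p_1\to\infty$. Hence $z=O(A/p_0)\to0$. The term of \eqref{last} with $l=1$ is then $(1-o(1))p_1$, which is again a contradiction.
\end{proof}

We can now discharge the assumption made in Section~\ref{sec3}.

\begin{theorem}\label{liouville}
Let $P$ have finite variance, and let its support be an infinite set of consecutive integers. For any choice of optimal partitions $\Pi_1,\Pi_2,\dots$, every bounded solution of \eqref{cent} is constant.
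\end{theorem}

\begin{proof}
Suppose that $h$ is a bounded nonconstant solution, normalized as in \eqref{norm}. By Lemmas~\ref{manyheavy} and~\ref{transport}, there is an infinite sequence of heavy indices along which the smaller of $h[i-1]$ and $h[i]$ tends to $0$ and the larger tends to $1$. Along a subsequence, either $h$ or $1-h$ contradicts Lemma~\ref{overlap}.
\end{proof}

\section{Recovering a distribution from its optimal sets}\label{sec6}

\begin{theorem}\label{main}
Let $P$ be a probability measure with finite variance whose support is an infinite set $S$ of consecutive integers, for instance $\D N$ or $\D Z$. For each $n\in\D N$, let $\ga_n$ be an optimal set of $n$-means for $P$. If $Q$ is a Borel probability measure on $\D R$ with finite variance, and $\ga_n$ is an optimal set of $n$-means for $Q$ for every $n$, then $Q=P$.
\end{theorem}

\begin{proof}
Since $V_n(P)\to0$, each point of $S$ eventually forms a cell by itself. Hence $\operatorname{dist}(x,\ga_n)\to\operatorname{dist}(x,S)$ for every real $x$. By Fatou's lemma,
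\[\int\operatorname{dist}(x,S)^2\,dQ(x)\le\lim_{n\to\infty}V_n(Q)=0,\]
so $Q(S)=1$.

The measure $\bar P=\frac12(P+Q)$ has support $S$ and finite variance. The distortion error is linear in the measure, so each $\ga_n$ is optimal for $\bar P$. By Proposition~\ref{prop0}, $P$ and $\bar P$ have the same conditional mean on every Voronoi region of every $\ga_n$. Thus the sequence
\[h_l=\frac{P(\set l)}{\bar P(\set l)}\in(0,2]\]
solves the centroid equations of $\bar P$. It is constant by Theorem~\ref{liouville}. Hence $P=\bar P$, and so $Q=P$.
\end{proof}

Under a moment bound, finitely many optimal sets determine the distribution approximately.

\begin{cor}
Let $P$ and $\ga_n$ be as in Theorem~\ref{main}. Let $Q_1,Q_2,\dots$ be probability measures on $\D R$ with $\sup_N\int x^2\,dQ_N<\infty$, such that $\ga_n$ is an optimal set of $n$-means for $Q_N$ whenever $n\le N$. Then $Q_N$ converges weakly to $P$.
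\end{cor}

\begin{proof}
The sequence is tight, and every weak limit point $Q$ has finite variance. Fix $n$ and a nonempty set $\gb$ with at most $n$ elements. The function $\operatorname{dist}(x,\gb)^2-\operatorname{dist}(x,\ga_n)^2$ is continuous and grows at most linearly. Its integral with respect to $Q_N$ is nonnegative for $N\ge n$. By uniform integrability, the same holds for $Q$. So every $\ga_n$ is optimal for $Q$, and $Q=P$.
\end{proof}

The next two examples show that the data in Theorem~\ref{main} cannot be weakened in two natural ways.

\begin{exam}
No value of $n$ can be omitted. Consider positive weights on $\D N$ with $p_{l+1}\le p_l/20$ for all $l$. The partition $\set1,\dots,\set{n-1},[n,\infty]$ has error at most $p_n\sum_{j\ge1}j^2\,20^{-j}<p_n/2$. Every other partition with $n$ cells puts two points $l,l+1\le n$ in one cell, and so has error at least $p_n/2$. Hence
\[\ga_n=\set{1,\dots,n-1,\;n+v_n},\qquad\text{where }v_n=Av[n,\infty]-n.\]
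With $q_n=P[n+1,\infty]/P[n,\infty]$, we have $v_n=q_n(1+v_{n+1})$. Start from $q_n=1/100$ for all $n$, and fix $N$. Change $q_N$ slightly, and if $N\ge2$, adjust $q_{N-1}$ so that $v_{N-1}$ keeps its value. The new distribution is different, but it has the same optimal set of $n$-means for every $n\ne N$.
\end{exam}

\begin{exam}
Optimality cannot be replaced by the necessary conditions of Proposition~\ref{prop0}. For $0<a<\frac14$, let
\[p_1=p_3=a,\qquad p_2=\tfrac12-2a,\qquad p_l=3^{3-l}\quad(l\ge4).\]
Consider the sets
\[\set{\tfrac{13}4},\qquad\set{2,\tfrac92},\qquad\set{2,\tfrac{17}4,\tfrac{13}2},\qquad\set{1,\dots,n-1,\;n+\tfrac12}\quad(n\ge4).\]
For every $a$, no Voronoi boundary of these sets meets $\D N$, each element is the conditional mean of its region, and the distortion errors tend to zero. Yet the sets do not depend on $a$.
\end{exam}

\begin{open}
Is every distribution on $\D R$ with finite variance and infinite support determined by one optimal set of $n$-means for each $n$? Our proof does not cover arbitrary weights on $\set{1/n:n\in\D N}$, or on a general infinite subset of $\D N$. For such supports, the bound in Lemma~\ref{step} becomes twice the length of the gap at $g_{k-1}$, and this may be much larger than the gaps near $g_k$.
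\end{open}

\section{Conclusion}

For distributions with finite variance and positive mass at every point of $\D N$ or of $\D Z$, and no mass elsewhere, the reverse problem of optimal quantization has at most one solution. One optimal set of each size identifies such a distribution among all distributions on the line with finite variance. Global optimality is used to compare consecutive partitions, and the equal spacing of the support turns this comparison into a maximum principle. Besides the problem of general supports, it would be useful to have a rate of convergence in the stability statement.

\end{document}
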